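# When to Stop Influencing a Weakly Biased Population on a Regular Network: Meeting Times and Pólya's Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opinion model of Saxena, Kumar, Gupta, Sahasrabudhe and Moharir, all ways of timing an advertising budget tie when individuals are conformists and neither opinion is favoured. We ask how a small bias towards the advertiser's opinion breaks this tie on a network. We consider regular graphs, independent and identically distributed initial opinions, and advertisements that never backfire. Strong-willed behaviour is allowed at the order of the bias. Over a bounded number of time-slots per individual, every optimal strategy follows the solution of one integral equation, with an error of the order of the bias plus the inverse population size. The network enters this equation only through the meeting time of two random walks.

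We then consider conformists on a lattice who all start against the advertiser, and a budget that would by itself convert a fraction $x$ of them. In the limit of a large population and vanishing bias, influencing first is optimal for every horizon exactly when $x$ is at most Pólya's escape probability. As the horizon $S$ then grows, the last advertisement runs at a bounded time in dimension three or more, at time $S^{x+o(1)}$ in dimension two, and at a time of order $S$ in dimension one.

## 1 Introduction

The voter model [1] describes a society whose members repeatedly adopt the opinions of their neighbours. Saxena et al. [2] add an advertiser who controls a fixed number of time-slots and wants as many "Yes" opinions as possible at a deadline. On the complete graph they compare influencing first with influencing last. They also observe that timing is irrelevant when all individuals are conformists and the two opinions are equally sticky.

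Our goal is to understand how this tie is broken on a network when Yes becomes slightly stickier than No. The expected answer is to influence first, since an early convert has longer to recruit others. A small example shows a competing effect.

Take two neighbours who both say No, and two advertisements, each of which converts one of them chosen at random. Suppose that a disagreement between them eventually ends in No with probability $f\in(0,1/2)$. If the advertisements run together, the campaign fails with probability $f/2$. If the pair is left to settle in between, it fails with the smaller probability $f^2$.

The main lesson of this work is that, for weak bias, the balance between these effects is set by the probability that two neighbours have inherited their opinions from the same person. A campaign among conformists should spend everything at once precisely when this probability is below the share of No opinions that its advertisements leave behind. Otherwise it should stretch its spending over an interval, which we determine. On lattices, the length of this interval depends sharply on the dimension.

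### 1.1 Related Work

The model originates in [3] and is developed in [2], which proposes graphs as a direction for future work. The closest work to ours is that of Gupta, Moharir and Sahasrabudhe [4]. Their Theorem 2 states that influencing first is optimal on every regular graph when the bias favours Yes. It is derived from an O.D.E. in which neighbouring opinions are treated as independent. We show that this conclusion can fail for the stochastic process, by an amount that does not vanish as the population grows, and we locate the boundary of its validity for weak bias.

Brede et al. [5] study how the horizon affects which voters to target, and Petsinis et al. [6] optimize the placement of a weak bias. Eshghi et al. [7] obtain bang-bang advertising schedules for linear opinion dynamics. Schedules that combine blocks with gradual spending are familiar in optimal trade execution [8], where they have a different cause.

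Our tools are classical. We use the set-valued duality of Harris [9]. Expanding around the neutral voter model by means of coalescing walks is the method of [10] and of much work on weak selection. The meeting time of neighbouring walks also governs the density of discordant edges [11]. Our integral equation resembles Osborne's matrix balancing condition [12]. The contribution here is the solution of the timing problem, including its thresholds and its dependence on dimension.

### 1.2 Organization

Section 2 defines the model. Section 3 introduces the integral equation and the dual process. The results are stated in Section 4 and proved in Section 5. Section 6 concludes, and the appendix computes the optimal spending profile in two dimensions.

## 2 Setting

There are $M\ge4$ individuals on the vertices of a simple $d$-regular graph, $d\ge1$. Initially each says No with probability $\delta\in(0,1]$, independently of the others. There are $T$ time-slots. Exactly $B=bT\geq1$ of them are influenced, and we call these *advertisements*. The other $K=T-B\ge1$ slots are *free*. In every slot one uniformly chosen individual updates.

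- In an advertisement, No becomes Yes with probability $\tilde q>0$, and Yes is unchanged. This is the case $\tilde p=0$ of [2].
- In a free slot, the individual is *strong-willed* with probability $\lambda<1$. Then Yes becomes No with probability $p$, and No becomes Yes with probability $q$.
- Otherwise the individual is a *conformist*, and these two probabilities are multiplied by the fraction of neighbours who disagree with the individual.

This is Model I of [2], placed on a graph as in [4]. A strategy, fixed in advance, is a vector $n=(n_0,\dots,n_K)$ of nonnegative integers with sum $B$. Here $n_k$ counts the advertisements preceded by exactly $k$ free slots. A strategy is *optimal* if it minimizes $V(n)$, the expected final fraction of No opinions. The strategy $\mathcal S_F$ has $n_0=B$, and $\mathcal S_L$ has $n_K=B$.

Put
$$
r=(1-\lambda)p,\qquad \varepsilon=(1-\lambda)(q-p),\qquad \beta=\frac{\lambda p}{\varepsilon},\qquad \eta=\varepsilon+\frac1M .
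$$
We call $\varepsilon$ the bias. For pure conformists, $\beta=0$.

**Assumption 1.** We have $0<p<q$ and $q+\lambda p\le1$. For a fixed $\Lambda\ge1$,
$$
T\le\Lambda M,\qquad \lambda q\le\Lambda\varepsilon,\qquad \tilde q,\delta\ge1/\Lambda .
$$

Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\Lambda$ except in the long-horizon limits. In particular, they do not depend on the graph.

## 3 Preliminaries

### 3.1 Profiles and the Integral Equation

We measure time in free slots per individual. Free slot $k$ occurs at time $u_k=(k-1)/M$, and the horizon is $S=K/M$. Let
$$
\rho(j)=1-\frac{\tilde qj}{M},\qquad y_k=\delta\rho(1)^{n_0+\dots+n_{k-1}},\qquad \theta=\delta\rho(1)^B .
$$
Thus $y_k$ is the No share that the advertisements before free slot $k$ would leave on their own, and $\theta\ge c$ is the share left by the whole budget.

**Definition 1.** The *profile* of $n$ is the function $y_n$ equal to $y_k$ on $[u_k,u_{k+1})$, with $y_n(S)=y_K$.

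Profiles belong to the set $\mathcal Y$ of nonincreasing functions $[0,S]\to[\theta,\delta]$. We always extend $y\in\mathcal Y$ by **$1$ to the left of $0$** and by **$0$ to the right of $S$**.

Start two independent simple random walks, each of jump rate $r$, at the ends of a uniform edge. Let $\tau$ be their meeting time, and put
$$
F(t)=\mathbb P(\tau\le t),\qquad G=1-F .
$$
If $J$ is the total number of jumps needed to meet, then $\tau$ is the $J$-th point of an independent Poisson process of rate $2r$. Also $\mathbb P(J=1)=1/d$. Hence $F$ has a continuous density $g$ with $0<g\le2$ on $[0,\infty)$, and $G(t)\ge e^{-2t}$. The same facts hold on $\mathbb Z^D$, where $\tau$ may be infinite.

For $y\in\mathcal Y$ and $u\in[0,S]$, define
$$
P_y(u)=\mathbb E\frac1{y(u-\tau)},\qquad Q_y(u)=\beta+\mathbb E\,y(u+\tau),\qquad z_y=\sqrt{Q_y/P_y}.
$$
Our equation is
$$
y=\Psi(y):=\min\{\delta,\max\{\theta,z_y\}\}. \tag{1}
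$$

**Lemma 1.** For each $y\in\mathcal Y$, the function $z_y^2$ is strictly decreasing and $C$-Lipschitz. The map $\Psi$ is a contraction of $\mathcal Y$ in the metric $\sup_{[0,S]}|\log y-\log y'|$, with factor $1-\theta G(S)/2$.

So (1) has a unique solution $y_*$, which can be computed by iteration. We write $z_*=z_{y_*}$.

### 3.2 The Dual Process

Let $X_i=1$ if individual $i$ says No, and $X_i=0$ otherwise. A free slot can be realized by choosing a uniform individual $i$, a uniform neighbour $j$, and at most one of the marks below. Their probabilities sum to $q+\lambda p\le1$.

| Mark | Probability | Update | Effect on a set containing $i$ |
|---|---|---|---|
| copy | $r$ | $X_i\leftarrow X_j$ | replace $i$ by $j$ |
| branch | $\varepsilon$ | $X_i\leftarrow X_iX_j$ | add $j$ |
| reset to No | $\lambda p$ | $X_i\leftarrow1$ | remove $i$ |
| reset to Yes | $\lambda q$ | $X_i\leftarrow0$ | kill the process |

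Let $A_K$ consist of one uniform individual. Reading the free slots backwards, obtain $A_{k-1}$ from $A_k$ by applying the last column to slot $k$. Sets not containing $i$ are unchanged. Put $N_k=|A_k|$, with $N_k=0$ after killing.

Unless slot $k$ kills the process, the product of the $X_i$ over $A_k$ after the slot equals the product over $A_{k-1}$ before it. Killing makes the product zero. An advertisement makes a product of $j$ factors zero with probability $1-\rho(j)$, and otherwise leaves it alone. Therefore
$$
V(n)=\mathbb EW_n,\qquad W_n=\mathbf 1_{\{\text{not killed}\}}\;\delta^{N_0}\prod_{k=0}^K\rho(N_k)^{n_k}. \tag{2}
$$
The law of the dual process does not depend on $n$.

## 4 Main Results and Discussion

### 4.1 Regular Networks

The first result concerns the exact optimizers of the finite stochastic model. It is informative when $\eta$ is small.

**Theorem 1.** Under Assumption 1, the following hold.

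1. Every optimal strategy $n$ satisfies $\sup_{[0,S]}|y_n-y_*|\le C\eta$.
2. An optimal strategy has no advertisement after free slot $k$ if $z_*(u_k)^2<\theta^2-C\eta$. It has none before that slot if $z_*(u_k)^2>\delta^2+C\eta$.
3. Put
$$
\Delta_F=\theta^2-\theta F(S)-\beta,\qquad \Delta_L=\beta-\delta^2-\delta(1-\delta)F(S).
$$
Then $\mathcal S_F$ is the unique optimal strategy if $\Delta_F>C\eta$, and is not optimal if $\Delta_F<-C\eta$. The same holds for $\mathcal S_L$ with $\Delta_L$.
4. If $\Delta_F\le-\kappa$, where $\kappa\ge C\eta$ and $B,K\ge\kappa M$, then $V(\mathcal S_F)-\min V\ge c\kappa^3\varepsilon$.

For pure conformists, the threshold for influencing first is simply
$$
\theta=\mathbb P(\tau\le S).
$$
Part 4 shows that the loss on the wrong side of this threshold persists in arbitrarily large populations.

Since $z_*$ is strictly decreasing, gradual spending in $y_*$ is confined to a single interval. This interval can avoid both ends of the campaign. If $\beta=0$ and $\theta F(S)>\delta^2$, then $z_*(0)>\delta$ and $z_*(S)=0$. For small $\eta$, an optimal strategy then advertises only in the middle. An example is a long cycle with $\delta=1/2$, $\theta$ close to $2/5$, and a large fixed $S$.

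The walks meet at rate at most $2/d$, so $F(S)\le2S/d$. On the complete graph the two thresholds therefore tend to $\beta=\theta^2$ and $\beta=\delta^2$. For a small budget they merge into the short-horizon crossover of [2].

### 4.2 Lattices

Let $\lambda=0$ and $\delta=1$. Fix $p\in(0,1)$, $\tilde q\in(0,1]$, $S>0$ and $x\in(0,1)$. Consider any sequence of problems on $D$-dimensional discrete tori with
$$
\text{side length}\to\infty,\qquad q\downarrow p,\qquad K/M\to S,\qquad 1-\theta\to x. \tag{3}
$$
Let $y_*$ now solve (1) for the meeting time on $\mathbb Z^D$, with $\theta=1-x$, and put
$$
s(S)=\min\{u\in[0,S]:y_*(u)=\theta\}.
$$
Let $\gamma_D$ be the probability that simple random walk on $\mathbb Z^D$ never returns to its starting point. Thus $\gamma_1=\gamma_2=0$ and $\gamma_3=0.659\ldots$

**Theorem 2.** Along (3), the profiles of optimal strategies converge to $y_*$ on $[0,S)$, and the times of their last advertisements converge to $s(S)$. Moreover, the following hold.

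1. Let $D\ge3$. Then $\sup_Ss(S)<\infty$. If $x\le\gamma_D$, then for every $S$ the strategy $\mathcal S_F$ is eventually the unique optimum along (3). If $x>\gamma_D$, then $s(S)>0$ for all large $S$.
2. Let $D=2$. As $S\to\infty$, we have $s(S)=S^{x+o(1)}$ and
$$
1-y_*(S^\zeta)\to\min\{\sqrt{x\zeta},\,x\}\qquad(0<\zeta<1).
$$
3. Let $D=1$. Then
$$
\frac{x^2}{1+x^2}\le\liminf_{S\to\infty}\frac{s(S)}S\le\limsup_{S\to\infty}\frac{s(S)}S\le\frac{4x^2}{(1+x^2)^2}.
$$

In these limits, a campaign in three dimensions that can convert 65% of the population should always spend at once. One that can convert 67% should not, if the deadline is distant. In two dimensions the budget appears as an exponent: a campaign that can convert half the population should finish at time $S^{1/2+o(1)}$.

### 4.3 Arbitrary Bias

The failure of $\mathcal S_F$ is not restricted to small $\varepsilon$. A *run* is a maximal block of consecutive advertisements.

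**Theorem 3.** Under Assumption 1, every optimal strategy has $n_k\le C$ for $0<k<K$. If also $\lambda=0$, $K\ge2$ and
$$
\frac{\tilde qB}{M}\ge1+5S+\log\frac d{pS},
$$
then every optimal strategy has at least $cM$ runs.

Thus, among conformists with any $0<p<q\le1$, fixed degree and fixed $S$, a large enough budget per individual forces linearly many switches. The strategies $\mathcal S_F$ and $\mathcal S_L$ switch once.

## 5 Proofs

### 5.1 Proof of Lemma 1

Let $t_h=\sup\{t\in[0,S]:y(t)>h\}$, with $\sup\emptyset=0$. Then
$$
Q_y(u)=\beta+\int_0^1F(t_h-u)\,dh .
$$
Since $t_h=S$ for $h<\theta$, the function $Q_y$ is strictly decreasing. It is also $2$-Lipschitz. The same decomposition of $1/y$ shows that $P_y$ is nondecreasing and $(2/\theta)$-Lipschitz, with $1\le P_y\le1/\theta$. This proves the first claim and shows that $\Psi$ preserves $\mathcal Y$.

Let $y,y'$ be at distance $a$, and interpolate by $y^{1-t}(y')^t$ on $[0,S]$. The $t$-derivative of $\log Q$ is at most $a$ in absolute value. The part of $P(u)$ coming from $\tau>u$ equals $G(u)$ and does not depend on $t$. So the derivative of $\log P$ is at most $(1-\theta G(S))a$ in absolute value.

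Averaging these bounds gives the stated factor for $\log z$, and truncation to $[\theta,\delta]$ cannot increase it. If $Q$ vanishes, then $\beta=0$ and $u=S$, and both images equal $\theta$. Finally, $\mathcal Y$ is complete, so the fixed point exists and is unique. ∎

### 5.2 Exchanging Adjacent Slots

Let $n'$ be obtained from $n$ by moving one advertisement from just before free slot $k$ to just after it. Let $W^\circ\in[0,1]$ be the weight in (2) with that advertisement deleted. Then, exactly,
$$
V(n')-V(n)=\frac{\tilde q}M\,\mathbb E\big[W^\circ(N_{k-1}-N_k)\big]. \tag{4}
$$

**Lemma 2.** With $y$ equal to either $y_n$ or $y_{n'}$,
$$
V(n')-V(n)=\frac{\tilde q\varepsilon\theta}{M^2}\left[y(u_k)P_y(u_k)-\frac{Q_y(u_k)}{y(u_k)}+O(\eta)\right].
$$

*Proof.* The two profiles differ by $O(1/M)$, so we may take $y=y_n$.

Call a slot *special* if it applies a branch or reset mark to a member of the current dual set. Call it a *merger* if it applies a copy mark that shrinks the set. Let $Z_k$ count the special slots among $k+1,\dots,K$. Then $N_k\le1+Z_k$, and slot $k$ is special with conditional probability at most $C\varepsilon(1+Z_k)/M$. Hence
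$$
\begin{aligned}
\mathbb EZ_{k-1}&\le\mathbb EZ_k+\frac{C\varepsilon}M\mathbb E(1+Z_k),\\
\mathbb E[Z_{k-1}(Z_{k-1}-1)]&\le\mathbb E[Z_k(Z_k-1)]+\frac{C\varepsilon}M\mathbb E[Z_k(1+Z_k)].
\end{aligned}
$$
Iterating over at most $\Lambda M$ slots gives $\mathbb EZ_k\le C\varepsilon$ and $\mathbb E[Z_k(Z_k-1)]\le C\varepsilon^2$. It follows that
$$
\mathbb E[N_k^2;Z_k\ge1]\le C\varepsilon,\qquad \mathbb E[N_k;Z_k\ge2]\le C\varepsilon^2. \tag{5}
$$
The integrand in (4) is at most $1$ in absolute value. It vanishes unless slot $k$ is special or a merger, and either event requires $Z_0\geq1$.

*Trajectories with at least two special slots.* There are four cases, each of probability $O(\varepsilon^2/M)$.

- Slot $k$ is special and $Z_k\ge1$. Use the first bound in (5).
- Slot $k$ is a merger and $Z_k\ge2$. A merger has conditional probability at most $N_k/M$, so use the second bound.
- Slot $k$ is special, $Z_k=0$, and another special slot is read afterwards.
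- Slot $k$ is a merger, $Z_k=1$, and another special slot is read afterwards.

In the last two cases, the history through slot $k$ has probability $O(\varepsilon/M)$. The set then has at most two members until the next special slot, so the conditional probability that such a slot occurs is $O(\varepsilon)$.

*Trajectories with exactly one special slot.* Here the set always has at most two members. Switching off special marks in all other slots changes each transition probability of the trajectory by a factor $1+O(\varepsilon/M)$. We may therefore switch them off at a total relative error $O(\varepsilon)$.

Until the special slot the dual is a single walker, and its position is uniform by regularity. A branch in slot $l$ has probability $\varepsilon/M$ and produces a uniform edge. The pair merges in slot $l-\sigma$, provided that $l-\sigma\geq1$. Here $\sigma$ is the time of the $J$-th success in independent trials of success probability $2r/M$.

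Since $\rho(2)=\rho(1)^2(1+O(M^{-2}))$ and $B\le\Lambda M$, such a trajectory has
$$
W^\circ=\theta\,\frac{y_l}{y_{l-\sigma}}\,\big(1+O(1/M)\big),
$$
with the convention $y_m=1$ for $m\le0$. In (4) it has sign $+1$ if $l=k$, sign $-1$ if $l-\sigma=k$, and otherwise does not contribute.

A reset to No in slot $k$ has probability $\beta\varepsilon/M$, sign $-1$, and weight $(\theta/y_k)(1+O(1/M))$. A reset to Yes has weight zero. Thus the expectation in (4) equals
$$
\frac{\varepsilon\theta}M\left[y_k\,\mathbb E\frac1{y_{k-\sigma}}-\frac{\beta+\mathbb E[y_{k+\sigma};\,k+\sigma\le K]}{y_k}+O(\eta)\right].
$$

It remains to replace $\sigma/M$ by $\tau$. The total variation distance between $\mathrm{Bin}(m,a)$ and $\mathrm{Poisson}(ma)$ is at most $ma^2$ [13]. Conditioning on $J$ gives
$$
\sup_{t\le S}|\mathbb P(\sigma/M\le t)-F(t)|\le C/M .
$$
Both expectations above involve bounded monotone functions of $\sigma/M$ that are constant beyond $S$. The replacement therefore costs $O(1/M)$. ∎

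### 5.3 Proof of Theorem 1

Let $n$ be optimal, and write $y=y_n$ and $z=z_y$. No exchange improves $n$, so Lemma 2 gives
$$
\begin{aligned}
n_{k-1}>0&\ \Longrightarrow\ y_k^2\ge z(u_k)^2-C\eta,\\
n_k>0&\ \Longrightarrow\ y_k^2\le z(u_k)^2+C\eta.
\end{aligned} \tag{6}
$$
Consider the maximal block of consecutive free slots containing slot $k$. The profile is constant on it. If $y_k<\delta$, an advertisement immediately precedes the block. If $y_k>\theta$, one immediately follows it. Apply (6) at the corresponding end of the block. Since $z$ is decreasing, we obtain
$$
\begin{aligned}
y_k<\delta&\ \Longrightarrow\ y_k^2\ge z(u_k)^2-C\eta,\\
y_k>\theta&\ \Longrightarrow\ y_k^2\le z(u_k)^2+C\eta.
\end{aligned} \tag{7}
$$

*Part 1.* By (7), $|y^2-\Psi(y)^2|\le C\eta$ at every $u_k$. Since $z^2$ is Lipschitz, this extends to $[0,S]$. As $\theta\ge c$, the distance from $y$ to $\Psi(y)$ in Lemma 1 is at most $C\eta$. The distance from $y$ to $y_*$ is then at most $2C\eta/(\theta G(S))=O(\eta)$.

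*Part 2.* Part 1 gives $|z^2-z_*^2|\le C\eta$. An advertisement after slot $k$ means that $y_k>\theta$, and then (7) gives $z_*(u_k)^2\ge\theta^2-C\eta$. The other claim is symmetric.

*Part 3.* For the constant profile $\theta$, the maximum of $z^2$ is
$$
z(0)^2=\beta+\theta F(S)=\theta^2-\Delta_F .
$$
If $\Delta_F>C\eta$, this profile solves (1), and Part 2 excludes every advertisement after the first free slot. Conversely, if $\mathcal S_F$ is optimal, then (6) with $k=1$ gives $\Delta_F\ge-C\eta$.

For the constant profile $\delta$, the minimum of $z^2$ is
$$
z(S)^2=\delta^2+\frac{\Delta_L}{G(S)+F(S)/\delta}.
$$
The same argument applies at $k=K$, using $S-u_K=1/M$.

*Part 4.* Let $m=\lfloor c_1\kappa M\rfloor$ for a small constant $c_1$. Starting from $\mathcal S_F$, move $m$ advertisements past the first $m$ free slots by $m^2$ adjacent exchanges. Throughout, $u_k\le c_1\kappa$, and the profile is within $O(c_1\kappa)$ of $\theta$. The bracket in Lemma 2 is therefore
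$$
\Delta_F/\theta+O(c_1\kappa+\eta)\le-\kappa/2,
$$
once $c_1$ is small and $\kappa/\eta$ is large. These choices also ensure $m\ge c_1\kappa M/2$. Summing over the exchanges gives a gain of at least $c\kappa^3\varepsilon$. ∎

### 5.4 Proof of Theorem 2

Here $\beta=0$ and $\delta=1$. Thus $z_*^2\le F(S)<1$ and $z_*(S)=0$. It follows that $y_*=\max\{\theta,z_*\}$ and $s=s(S)<S$.

*Convergence.* Along (3), Assumption 1 holds with a fixed $\Lambda$. The probability that the walks wrap around the torus in bounded time tends to zero. Hence the distribution functions of the meeting times converge to that on $\mathbb Z^D$.

By Lemma 1, the solutions of (1) on the tori and the associated functions $z_*^2$ are uniformly Lipschitz. Every subsequential uniform limit solves (1) on $\mathbb Z^D$, because $\tau$ has no atom at a finite time. Uniqueness gives convergence, and Theorem 1(1) transfers it to the optimal profiles.

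If $u<s$, then $y_*(u)>\theta$, so eventually some advertisement comes after time $u$. If $s<u<S$, then $z_*(u)<\theta$, so eventually none does, by Theorem 1(2). The time of the last advertisement therefore tends to $s$.

*Two inequalities.* Write $y,P,Q$ for the functions associated with $y_*$, and let $H(t)=\int_0^tG$. We claim that
$$
G(S-s)\ge xG(s),\qquad H(S)-H(S-s)\le xH(s). \tag{8}
$$
Since $z_*(s)\le\theta$ and $y=\theta$ on $[s,S]$,
$$
\theta F(S-s)=Q(s)\le\theta^2P(s)\le\theta^2G(s)+\theta F(s).
$$
This is the first inequality. For the second, define
$$
\Phi(u)=\int_u^Sy(t)\left[G(t)+\int_0^u\frac{g(t-v)}{y(v)}\,dv\right]dt .
$$
Differentiation gives $\Phi'=Q/y-yP$, which vanishes on $[0,s)$ by (1). Using $y\ge\theta$, with equality on $[s,S]$, we obtain
$$
\theta H(S)\le\Phi(0)=\Phi(s)\le\theta\int_s^SG(t)\,dt+\int_s^S\big(G(t-s)-G(t)\big)\,dt .
$$
Thus $\theta H(s)\le H(S-s)+H(s)-H(S)$, which is the second inequality.

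*Random walk estimates.* The difference of the two walks is a simple random walk of rate $2p$, started next to the origin. The classical tail estimates for the first return time [14, 15] give
$$
G(t)\sim c_p\,t^{-1/2}\ \ (D=1),\qquad G(t)\sim\frac{\pi}{\log t}\ \ (D=2),\qquad G(t)\downarrow\gamma_D>0\ \ (D\ge3).
$$

*Part 1.* If $s>0$, the second inequality in (8) gives $H(s)/s\ge\gamma_D/x>\gamma_D$. Since $H(t)/t\to\gamma_D$, this bounds $s$ independently of $S$.

If $x\le\gamma_D$, then $x<G(S)$ for every $S$. So $\Delta_F$ has a positive limit along (3), and Theorem 1(3) applies. If $x>\gamma_D$, then $G(S)<x$ for large $S$, and the first inequality in (8) excludes $s=0$.

*Part 2.* Either $s>S/2$, or (8) gives $xG(s)\le G(S/2)$. In both cases $s\to\infty$ and $\log s\ge(x-o(1))\log S$. The second inequality gives
$$
sG(S)\le xH(s)=(x+o(1))\,sG(s),
$$
so $\log s\le(x+o(1))\log S$. The limiting profile is computed in the appendix.

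*Part 3.* Let $\alpha=s/S$. The first inequality in (8) forces $s\to\infty$. Along a subsequence on which $\alpha\to a$, the second gives $1-\sqrt{1-a}\le x\sqrt a$. Hence $a\le4x^2/(1+x^2)^2<1$. The first then gives $\sqrt a\ge x\sqrt{1-a}$, that is, $a\ge x^2/(1+x^2)$. ∎

### 5.5 Proof of Theorem 3

*Interior runs are bounded.* Let $n$ be optimal, let $0<k<K$, and suppose $m=n_k-1\ge0$. Let $W^\circ$ be the weight with one of these $n_k$ advertisements deleted. Moving it across either adjacent free slot cannot help. Adding the two instances of (4) gives
$$
\mathbb E\big[W^\circ(N_{k+1}+N_{k-1}-2N_k)\big]\le0 .
$$
Let $R$ be the transition matrix of the dual process on sets, and put $\varphi(U)=\rho(|U|)^m$. By the Markov property, the left side is
$$
\sum_{U,U',U''}\alpha(U)R(U,U')\varphi(U')R(U',U'')\omega(U'')\big(|U|+|U''|-2|U'|\big),
$$
where
$$
\begin{aligned}
\alpha(U)&=\mathbb E\Big[\prod_{l>k}\rho(N_l)^{n_l};\ A_{k+1}=U\Big],\\
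\omega(U'')&=\mathbb E\Big[\mathbf 1_{\{\text{not killed}\}}\,\delta^{N_0}\prod_{l<k}\rho(N_l)^{n_l}\ \Big|\ A_{k-1}=U''\Big].
\end{aligned}
$$
Discard the terms with $U\ne U'\ne U''$. In the remaining terms, replace the diagonal entries of $R$ by $1$. We have $1-R(U,U)\le|U|/M$, and sizes change by at most one in a step. The error for a given $U$ is therefore at most $C\alpha(U)|U|^2/M^2$.

If $|U|=1$, a nonzero term requires a special slot, so the error improves to $C\alpha(U)\varepsilon/M^2$. For $|U|\geq2$ we use $\alpha(U)\le\mathbb P(A_{k+1}=U)$ and (5). The total error is at most $C\varepsilon/M^2$, and hence
$$
\sum_{U,U''}\alpha(U)R(U,U'')\omega(U'')\big(|U''|-|U|\big)\big(\varphi(U)-\varphi(U'')\big)\le\frac{C\varepsilon}{M^2}.
$$
Every term is nonnegative. Keep only those with $|U|=1$ and $|U''|=2$. Trajectories on which the set is never touched show that $\sum_{|U|=1}\alpha(U)\ge c$ and $\omega(U'')\ge c$. A singleton becomes a pair with probability $\varepsilon/M$, and $\rho(1)^m-\rho(2)^m\ge cm/M$. Thus $c\varepsilon m/M^2\le C\varepsilon/M^2$, and so $n_k\le C$.

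*Many advertisements are interior.* Now let $\lambda=0$, so that $N_k\ge1$ for all $k$. Since $N_K=1$, the expectation in (4) is strictly positive for $k=K$. Therefore $n_K=0$.

Let $I=B-n_0$. By the bound on interior runs, it suffices to show that $I\ge M/4$. Put $L=5S+\log(d/(pS))$, which is positive. If $n_0=0$, then $I=B\ge M$ and we are done. Otherwise put $w=\delta\rho(1)^{n_0-1}$, and consider (4) with $k=1$.

The event $N_0>N_1$ has probability at most $\varepsilon\,\mathbb EN_1/M\le\varepsilon e^S/M$. On it, $W^\circ\le w^2\rho(1)^I$, because $\rho(2)\le\rho(1)^2$.

Next consider the event that the dual branches in one of the slots $2,\dots,K$, merges in slot $1$, and is otherwise untouched. Its probability is at least
$$
(K-1)\frac\varepsilon M\cdot\frac{2p}{dM}\Big(1-\frac2M\Big)^K\ge\frac\varepsilon M\cdot\frac{pS}d\,e^{-4S}.
$$
On it, $N_0<N_1$ and $W^\circ\ge w\rho(2)^I\ge w\rho(1)^{3I}$.

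Optimality makes (4) nonnegative, so $w\ge e^{-L}\rho(1)^{2I}$. This gives $n_0-1-2I\le LM/\tilde q$. By the hypothesis on $B$,
$$
3I\ge B-1-LM/\tilde q\ge M-1\ge3M/4 . \qquad\blacksquare
$$

## 6 Conclusions and Future Work

We determined how a weak favourable bias breaks the tie between influencing strategies on a regular network, when advertisements never backfire. The answer depends on the graph only through the meeting time of two neighbouring walks. On lattices, this leads to Pólya's threshold and to three different scales for the duration of a campaign.

Theorem 2 sends the bias to zero before the horizon grows. We have not proved that its laws persist for a fixed bias and arbitrarily long horizons. The constant in dimension one is determined only within a factor of four. Irregular graphs and advertisements with $\tilde p>0$ also remain open.

## Appendix: The Profile in Two Dimensions

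Write $y=y_*$ and $\ell=\log S$. By Helly's selection theorem, it suffices to identify any pointwise subsequential limit $Y(\zeta)$ of $y(S^\zeta)$. We already know that $Y=\theta$ on $(x,1)$, and by convention $Y=0$ beyond $1$.

Fix $0<\zeta<x$ and put $u=S^\zeta$. For large $S$ we have $u<s$, so $y(u)P(u)=Q(u)/y(u)$. Subtracting both sides from $1$ gives
$$
(1-y(u))G(u)+e_-(u)=\mathbb E\Big[1-\frac{y(u+\tau)}{y(u)};\ \tau>\frac u2\Big]+e_+(u), \tag{9}
$$
where
$$
e_-(u)=\mathbb E\Big[1-\frac{y(u)}{y(u-\tau)};\ \tau\le u\Big],\qquad e_+(u)=\mathbb E\Big[1-\frac{y(u+\tau)}{y(u)};\ \tau\le\frac u2\Big].
$$
Both errors are nonnegative. Let $\mu$ be the Stieltjes measure of $-\log y$ on $(0,S]$, which has mass at most $\log(1/\theta)$. From $1-e^{-a}\le a$,
$$
e_-(u)+e_+(u)\le G(u/2)-G(u)+\int_{|v-u|\le u/2}G(|u-v|)\,\mu(dv).
$$
The difference $G(u/2)-G(u)$ is $o(1/\ell)$. Integrate the last term over $\zeta\in[\zeta_0,x]$ for a fixed $\zeta_0>0$, using $d\zeta=du/(u\ell)$. For a given $v$, only $u\in[2v/3,2v]$ contributes. By Fubini's theorem, the result is at most
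$$
\frac{3\log(1/\theta)}{\ell}\sup_{v\ge S^{\zeta_0}/2}\frac{H(v)}v=O(\ell^{-2}).
$$
Along a further subsequence, therefore, $\ell\,e_\pm(S^\zeta)\to0$ for almost every $\zeta\in(0,x)$.

Since $G(t)\sim\pi/\log t$, the measures
$$
\frac\ell\pi\,\mathbb P\Big(\tau>\frac u2,\ \frac{\log(u+\tau)}\ell\in d\xi\Big)
$$
converge weakly to $\xi^{-2}d\xi$ on $(\zeta,\infty)$. This limit has no atoms, and the integrands in (9) are bounded and monotone in $\xi$. Multiplying (9) by $\ell/\pi$ and passing to the limit gives
$$
\frac{1-Y(\zeta)}\zeta=\frac1\zeta-\frac1{Y(\zeta)}\int_\zeta^1\frac{Y(\xi)}{\xi^2}\,d\xi,
\qquad\text{that is,}\qquad
Y(\zeta)^2=\zeta\int_\zeta^1\frac{Y(\xi)}{\xi^2}\,d\xi .
$$
The right side is continuous and $Y$ is monotone, so this holds for every $\zeta\in(0,x)$. Differentiating gives $2\zeta Y'=Y-1$. Letting $\zeta\uparrow x$ gives $Y(x-)^2=\theta(1-x)=\theta^2$. Hence $Y(\zeta)=1-\sqrt{x\zeta}$ on $(0,x]$, which completes the proof of Theorem 2. ∎

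## References

[1] R. Holley and T. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.* 3, 1975.

[2] A. Saxena, B. Kumar, A. Gupta, N. Sahasrabudhe and S. Moharir, "Influencing opinions of heterogeneous populations over finite time horizons," arXiv:1905.04448.

[3] B. Kumar, N. Sahasrabudhe and S. Moharir, "On influencing opinion dynamics over finite time horizons," *MTNS*, 2018.

[4] A. Gupta, S. Moharir and N. Sahasrabudhe, "Influencing opinion dynamics in networks with limited interaction," arXiv:2002.00664.

[5] M. Brede, V. Restocchi and S. Stein, "Effects of time horizons on influence maximization in the voter dynamics," arXiv:1810.02739.

[6] P. Petsinis, A. Pavlogiannis and P. Karras, "Maximizing the probability of fixation in the positional voter model," arXiv:2211.14676.

[7] S. Eshghi et al., "Spread, then target, and advertise in waves: Optimal budget allocation across advertising channels," arXiv:1702.03432.

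[8] A. Obizhaeva and J. Wang, "Optimal trading strategy and supply/demand dynamics," NBER Working Paper 11444, 2005.

[9] T. E. Harris, "Additive set-valued Markov processes and graphical methods," *Ann. Probab.* 6, 1978.

[10] J. T. Cox, R. Durrett and E. Perkins, *Voter Model Perturbations and Reaction Diffusion Equations*, Astérisque 349, 2013.

[11] L. Avena, R. Baldasso, R. S. Hazra, F. den Hollander and M. Quattropani, "Discordant edges for the voter model on regular random graphs," arXiv:2209.01037.

[12] E. E. Osborne, "On pre-conditioning of matrices," *J. ACM* 7, 1960.

[13] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.* 10, 1960.

[14] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," *Proc. Second Berkeley Symposium*, 1951.

[15] F. Spitzer, *Principles of Random Walk*, 2nd ed., Springer, 1976.
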